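# Infinite Horizon Problems on Stratifiable Sets without Tangential Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal control in a closed stratifiable set, with convex augmented dynamics and a large discount factor. Hermosilla and Zidani associated with this problem a system of Hamilton-Jacobi-Bellman (HJB) inequalities on the strata, under a controllability hypothesis. We show that, when the tangential dynamics are continuous, controllability can be replaced by Lipschitz dependence of the admissible arcs on their final point along each stratum. Uniqueness holds among lower semicontinuous functions of natural growth that are finite on the viable set and satisfy a one-sided continuity condition at junctions. Neither of the last two restrictions can be omitted.

For a suitable stratification, our hypotheses hold automatically for piecewise affine systems $\dot y=g(y)+Bu$, with controls in a polytope, on any finite union of polyhedra. They also hold for planar semialgebraic problems. A smooth example in $\mathbb R^5$ shows that in general some hypothesis on chattering is unavoidable.

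**Keywords.** State constraints, infinite horizon, stratified systems, HJB equations, chattering, piecewise affine systems.

## 1 Introduction.

Let $\mathcal K\subseteq\mathbb R^N$ be closed and $\mathcal A\subseteq\mathbb R^m$ be compact. By an *arc* we mean a solution, together with its measurable control, of

$$\dot y(s)=f(y(s),u(s)),\qquad u(s)\in\mathcal A,\qquad y(s)\in\mathcal K,\tag{1}$$

on an interval $I=[0,t]$ or $I=[0,\infty)$. Its cost and the value function are

$$J(y)=\int_I e^{-\lambda s}\ell(y(s),u(s))\,ds,\qquad v(x)=\inf\{J(y): y\text{ is an arc on }[0,\infty),\ y(0)=x\}.$$

We want to identify $v$, which is in general discontinuous, by HJB inequalities.

The classical results require a velocity pointing into $\mathcal K$ (Soner [17]) or out of $\mathcal K$ (Frankowska and Vinter [10]) at every boundary point. A higher order variant is given in [7], and convex constraints are treated in [12]. Without such conditions, one can add a state variable [1], or impose monotonicity along boundary trajectories as part of the notion of solution [6].

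Hermosilla and Zidani [14] took another route. They split $\mathcal K$ into manifolds and wrote one subsolution inequality on each of them, using only the tangent velocities. The difficulty comes from arcs that leave a stratum and return to it infinitely often. In [14], and in its sequel [13], a controllability hypothesis allows these excursions to be replaced by motions inside the stratum. Controllability near the interfaces is also assumed in the related theory of stratified domains [3, 11, 15].

This hypothesis fails in simple models. Consider a vehicle with bounded jerk that may not reverse:

$$\dot y_1=y_2,\quad \dot y_2=y_3,\quad \dot y_3=u\in[-1,1],\qquad y_2\ge0.\tag{2}$$

On the line $\{y_2=y_3=0\}$ no velocity points inward or outward, and the only tangential motion is rest. Yet the controls $1,-1,1$, applied for times $h,2h,h$, join two different points of this line.

Our main result, Theorem 2.1, does not require excursions to be reproduced inside the stratum. It suffices that they can be moved along it in a Lipschitz way. Theorem 2.2 shows that the resulting hypotheses cost nothing for piecewise affine systems on polyhedral sets, convex or not, in any dimension. This covers (2) with arbitrary polyhedral obstacles. The same holds for semialgebraic problems in the plane, and in $\mathbb R^3$ when there are finitely many equilibria on the boundary.

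We also correct the class of uniqueness. As stated in the preprint version of [14], whose numbering we follow, Theorem 2.1 of that paper admits spurious solutions. A condition at junctions must be added (Example 2.1), and one of the two alternatives in its controllability hypothesis must be discarded (Theorem 2.3).

Section 2 states the results. Sections 3 and 4 collect the tools, and Section 5 proves Theorem 2.1. Section 6 verifies the hypotheses, and Section 7 contains the counterexample.

## 2 Setting of the problem and main results.

### 2.1 Notation.

We write $\mathbb B(x,r)$ for open balls, $\mathcal T_{\mathcal M}(x)$ for tangent spaces and $\mathcal T^B_S(x)$ for Bouligand cones. For a lower semicontinuous (l.s.c.) function $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$, $\operatorname{dom}\varphi$ is the set where it is finite and $\partial_P\varphi$ is its proximal subdifferential. The *viable set* $\mathcal V$ consists of the initial points of arcs defined on $[0,\infty)$.

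### 2.2 Stratified systems and hypotheses.

The following *standing assumptions*, taken from [14], are in force throughout, together with $\lambda>\lambda_\ell c_f$.

- $(H_f)$ The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $u$. On $\mathcal K\times\mathcal A$, $|f(x,u)|\le c_f(1+|x|)$.
- $(H_\ell)$ The cost $\ell$ has the same regularity. On $\mathcal K\times\mathcal A$, $0\le\ell(x,u)\le c_\ell(1+|x|^{\lambda_\ell})$, where $\lambda_\ell\ge1$.
- $(H_0)$ For each $x\in\mathcal K$, the following compact set is convex:
$$G(x)=\{(f(x,u),l): u\in\mathcal A,\ \ell(x,u)\le l\le\max\nolimits_{\mathcal A}\ell(x,\cdot)\}.$$

The geometric hypothesis is also that of [14].

- $(H_1)$ The set $\mathcal K$ is closed and is the disjoint union of a locally finite family of embedded $C^2$ manifolds $\mathcal M_i$. If $\mathcal M_j\cap\overline{\mathcal M}_i\neq\emptyset$, then $\mathcal M_j\subseteq\overline{\mathcal M}_i$.

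For $x\in\mathcal M_i$ put

$$\mathcal A_i(x)=\{u\in\mathcal A: f(x,u)\in\mathcal T_{\mathcal M_i}(x)\},\qquad G_i(x)=G(x)\cap(\mathcal T_{\mathcal M_i}(x)\times\mathbb R).$$

In [14] it is further assumed that each $\mathcal A_i$ is locally Lipschitz, and that each stratum $\mathcal M_j$ satisfies one of the following.

- (i) Whenever $\mathcal M_j\subseteq\overline{\mathcal M}_i$, the continuous extension of $\mathcal A_i$ equals $\{u: f(x,u)\in\mathcal T^B_{\overline{\mathcal M}_i}(x)\}$ on $\mathcal M_j$.
- (ii) For some $r_j>0$, $\mathcal T_{\mathcal M_j}(x)\cap\mathbb B(0,r_j)\subseteq f(x,\mathcal A)$ on $\mathcal M_j$.

We use instead the next two hypotheses.

$(H_2^*)$ Each $G_i$ is a lower semicontinuous multifunction on $\mathcal M_i$. Empty values are allowed.

$(H_3^*)$ For each $j$ and each $x_0\in\mathcal M_j$ with $\mathcal A_j(x_0)\ne\emptyset$, there are $r,T,C>0$ such that one of the following holds, where $\mathcal N=\mathcal M_j\cap\mathbb B(x_0,r)$.

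- **(a)** For every arc $y$ on $[0,t]$ with $t\le T$ and $y(t)\in\mathcal N$, and every $\xi\in\mathcal N$, there is an arc $\tilde y$ on $[0,t]$ with
$$\tilde y(t)=\xi,\qquad |\tilde y(0)-y(0)|\le C|\xi-y(t)|,\qquad J(\tilde y)\le J(y)+C|\xi-y(t)|.$$
- **(b)** The map $G_j$ is Lipschitz on $\mathcal N$. If an arc of duration $t\le T$ has both ends in $\mathcal N$, then some arc contained in $\mathcal M_j$, of duration at most $Ct$, has the same initial and final points.

Alternative (a) is the new one. The arc $\tilde y$ may chatter, and it need not visit the same strata as $y$. Alternative (b) is a local form of the reachability condition used in [13] and in the journal version of [14]. Proposition 6.1 gives conditions on $f$ and $\mathcal K$ that imply (a), and (ii) is one of them. Lipschitz continuity of $\mathcal A_i$ clearly implies $(H_2^*)$.

### 2.3 Main results.

Let $H(x,\zeta)=\max_{u\in\mathcal A}\{-\langle\zeta,f(x,u)\rangle-\ell(x,u)\}$. Let $H_i$ be the same maximum over $\mathcal A_i(x)$, with $\max\emptyset=-\infty$. Write $\varphi_i$ for the function equal to $\varphi$ on $\overline{\mathcal M}_i$ and to $+\infty$ elsewhere. The system of [14] is

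$$\lambda\varphi(x)+H(x,\zeta)\ge0\qquad\forall x\in\mathcal K,\ \forall\zeta\in\partial_P\varphi(x),\tag{3}$$

$$\lambda\varphi(x)+H_i(x,\zeta)\le0\qquad\forall i,\ \forall x\in\mathcal M_i,\ \forall\zeta\in\partial_P\varphi_i(x).\tag{4}$$

**Definition 2.1.** Let $\mathcal F_0$ be the class of l.s.c. functions $\varphi$ such that $\mathcal V\subseteq\operatorname{dom}\varphi\subseteq\mathcal K$ and, for some $c$, $|\varphi(x)|\le c(1+|x|)^{\lambda_\ell}$ on $\operatorname{dom}\varphi$. Let $\mathcal F$ consist of those $\varphi\in\mathcal F_0$ that satisfy the *junction condition*

$$\liminf_{s\uparrow t}\varphi(y(s))=\varphi(y(t))\tag{5}$$

whenever an arc $y$ meets a stratum for the first time at $t>0$.

Condition (5) involves neither $\ell$ nor $\lambda$, and it holds for every function continuous on $\mathcal K$.

**Theorem 2.1.** *Under the standing assumptions, suppose that $(H_1)$, $(H_2^*)$ and $(H_3^*)$ hold. Then $v$ is the unique function in $\mathcal F$ satisfying (3) and (4). More precisely, for $\varphi\in\mathcal F$, (3) implies $\varphi\ge v$ and (4) implies $\varphi\le v$.*

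**Theorem 2.2.** *Under the standing assumptions, suppose that one of the following holds.*

1. *The set $\mathcal K$ is a finite union of closed convex polyhedra, $\mathcal A$ is a convex polytope, and $f(x,u)=g(x)+Bu$. Here $B$ is a matrix, and $g$ is continuous and affine on each of finitely many polyhedra covering $\mathbb R^N$.*
2. *The closed set $\mathcal K$ and the data $\mathcal A,f,\ell$ are semialgebraic. Either $N\le2$, or $N=3$ and only finitely many boundary points $x$ of $\mathcal K$ satisfy $0\in f(x,\mathcal A)$.*

*Then $\mathcal K$ has a finite stratification satisfying $(H_1)$, $(H_2^*)$ and $(H_3^*)$. For this stratification, $v$ is the unique solution of (3)–(4) in $\mathcal F$. In case 1 the strata are relatively open polyhedra and do not depend on $\ell$.*

**Theorem 2.3.** *There is a problem satisfying the standing assumptions and $(H_1)$ for which (3)–(4) has two solutions in $\mathcal F$. In it, $\mathcal K$ is the union of two linear subspaces of $\mathbb R^5$, $f$ is smooth and affine in $u$, every $\mathcal A_i$ is constant, and every stratum satisfies (i).*

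**Comments.** Theorem 2.3 shows that $(H_3^*)$ can neither be deleted nor be enlarged to include (i). The requirement $\mathcal V\subseteq\operatorname{dom}\varphi$, which appears in [14, Definition 3.1], is needed because $\varphi\equiv+\infty$ solves (3)–(4). The next example shows that (5) is needed even under full controllability. Proposition 6.2 gives two cases in which (5) can be expressed without reference to arcs.

**Example 2.1.** Stratify $\mathcal K=\mathbb R$ by $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. Take $f=u\in[-1,1]$, $\ell=\min\{1,e^x\}$ and $\lambda=2$. Condition (ii) holds on every stratum. The control $u=-1$ is optimal, and $v<1/2$ everywhere.

Let $\varphi=v$ on $(-\infty,0]$ and $\varphi=1/2$ on $(0,\infty)$. Then $\varphi\in\mathcal F_0$, and (4) holds on each stratum. Inequality (3) follows from Proposition 3.1(4) below, using $u=-1$ from $x\le0$ and $u=0$ from $x>0$. However, $\varphi\ne v$.

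## 3 Properties of the value function.

Given $\varphi$ and an arc $y$ on $[0,t]$, set

$$\Phi(y)=J(y)+e^{-\lambda t}\varphi(y(t)).$$

We say that $\varphi$ *increases along* $y$ if $\varphi(y(0))\le\Phi(y)$. This property is preserved by finite concatenation. We say that $\varphi$ is *weakly decreasing* if each $x\in\operatorname{dom}\varphi$ is the initial point of an arc $y$ on $[0,\infty)$ with $\Phi(y|_{[0,t]})\le\varphi(x)$ for all $t$.

The following facts are classical and do not involve the stratification. See [2] and [14, Section 3 and Proposition 5.1].

**Proposition 3.1.**

1. *If $y$ is absolutely continuous with values in $\mathcal K$, $l$ is measurable, and $(\dot y,l)\in G(y)$ a.e., then $y$ is an arc for a control with $\ell(y,u)\le l$ a.e.*
2. *A sequence of arcs $y_k$ on a common interval, with bounded initial points, has a subsequence converging locally uniformly to an arc $y$ with $J(y)\le\liminf J(y_k)$.*
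3. *The function $v$ belongs to $\mathcal F_0$, has domain $\mathcal V$, is weakly decreasing, and increases along every arc.*
4. *An l.s.c. function with domain in $\mathcal K$ satisfies (3) if and only if it is weakly decreasing.*

Applying item 3 to short final pieces of an arc gives $\limsup_{s\uparrow t}v(y(s))\le v(y(t))$. Hence $v\in\mathcal F$.

**Lemma 3.1** ([14, Lemma 3.1]). *Let $\varphi\in\mathcal F_0$. If $\varphi$ is weakly decreasing, then $\varphi\ge v$. If it increases along every arc, then $\varphi\le v$.*

*Proof.* An arc on $[0,\infty)$ stays in $\mathcal V\subseteq\operatorname{dom}\varphi$ and satisfies $1+|y(t)|\le(1+|y(0)|)e^{c_ft}$. Since $\lambda>\lambda_\ell c_f$, we get $\Phi(y|_{[0,t]})\to J(y)$ as $t\to\infty$. Both claims follow. ∎

## 4 Invariance and smooth manifolds.

**Lemma 4.1.** *Let $y_k$ be arcs of durations $h_k\downarrow0$ whose ends lie in $\mathcal M_j$ and converge to $x\in\mathcal M_j$. Then a subsequence of the means $h_k^{-1}\int_0^{h_k}(f,\ell)(y_k,u_k)\,ds$ converges to an element of $G_j(x)$.*

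*Proof.* By continuity and $(H_0)$, the distance from the means to $G(x)$ tends to zero. Their first components are $(y_k(h_k)-y_k(0))/h_k$. These are bounded multiples of chords of $\mathcal M_j$ shrinking to $x$, so their limits lie in $\mathcal T_{\mathcal M_j}(x)$. ∎

**Lemma 4.2.** *Let $\psi$ be l.s.c., let $U$ be open, and let $W:\mathbb R^N\to\mathbb R^N$ and $\Lambda:\mathbb R^N\to\mathbb R$ be continuous and bounded on $U$. Suppose that*

$$\lambda\psi(x)-\langle\zeta,W(x)\rangle-\Lambda(x)\le0\qquad\forall x\in U,\ \forall\zeta\in\partial_P\psi(x).$$

*Then for each $x\in U\cap\operatorname{dom}\psi$, some solution of $\dot\xi=-W(\xi)$, $\xi(0)=x$, satisfies, as long as it stays in $U$,*

$$\psi(\xi(h))\le e^{-\lambda h}\psi(x)+\int_0^he^{-\lambda(h-s)}\Lambda(\xi(s))\,ds.$$

*Proof.* Let $X(x,r)=(-W(x),\Lambda(x)-\lambda r)$. By the weak invariance theorem [19, Theorem 3.1], it suffices to check that $\langle X,(\zeta,-p)\rangle\le0$ for each proximal normal $(\zeta,-p)$ to $\operatorname{epi}\psi$ at a point $(x,r)$ with $x\in U$.

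If $p>0$, then $r=\psi(x)$ and $\zeta/p\in\partial_P\psi(x)$, so this is the hypothesis. If $p=0$, then $(\zeta,0)$ is also a proximal normal at $(x,\psi(x))$. By Rockafellar's horizontality theorem [16], $\zeta=\lim p_k\zeta_k$, where $p_k\downarrow0$, $\zeta_k\in\partial_P\psi(x_k)$ and $(x_k,\psi(x_k))\to(x,\psi(x))$. Multiply the hypothesis at $x_k$ by $p_k$ and pass to the limit. ∎

**Proposition 4.1.** *Assume $(H_1)$ and $(H_2^*)$, and let $\varphi$ be l.s.c.*

1. *If $\varphi$ satisfies (4), $x\in\mathcal M_j\cap\operatorname{dom}\varphi$ and $(w,l)\in G_j(x)$, then for all small $h>0$ there is $\xi(h)\in\mathcal M_j$ with*
$$\xi(h)=x-hw+o(h),\qquad\varphi(\xi(h))\le e^{-\lambda h}\varphi(x)+hl+o(h).\tag{6}$$
2. *If $\varphi$ increases along every arc contained in a single stratum, then it satisfies (4).*

*Proof.* Fix $x\in\mathcal M_j\cap\operatorname{dom}\varphi$ and $(w,l)\in G_j(x)$. Michael's theorem gives a continuous selection $(W,\Lambda)$ of $G_j$ near $x$, with value $(w,l)$ at $x$. Extend it continuously to $\mathbb R^N$.

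For item 1, apply Lemma 4.2 to $\varphi_j$ in a small ball in which $\overline{\mathcal M}_j$ and $\mathcal M_j$ coincide.

For item 2, solve $\dot\xi=-W(\xi)$, $\xi(0)=x$, in a chart of $\mathcal M_j$. Reversed in time, $\xi$ is an arc with running cost at most $\Lambda(\xi)$, so (6) holds. If $\zeta\in\partial_P\varphi_j(x)$, we also have $\varphi(\xi(h))\ge\varphi(x)-h\langle\zeta,w\rangle+o(h)$. Hence $\lambda\varphi(x)-\langle\zeta,w\rangle-l\le0$. ∎

## 5 Proof of the main result.

By Propositions 3.1 and 4.1(2), $v$ is a solution in $\mathcal F$. In view of Proposition 3.1(4) and Lemma 3.1, Theorem 2.1 reduces to the next statement.

**Proposition 5.1.** *Assume $(H_1)$, $(H_2^*)$ and $(H_3^*)$. An l.s.c. function satisfying (4) and (5) increases along every arc.*

The main step is a continuous induction, a device familiar from viability theory. We shorten the arc from its final end, and after each small step we rebuild all of what remains.

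*Proof.* Call $x_0\in\mathcal K$ *regular* if $\varphi$ increases along all sufficiently short arcs starting sufficiently near $x_0$. By compactness and concatenation, $\varphi$ increases along any arc on a compact interval that consists of regular points. We show that all points are regular.

Write $i\succ j$ if $i\ne j$ and $\mathcal M_j\subseteq\overline{\mathcal M}_i$. This is a strict order, because two strata with the same closure would both be open and dense in it, and would therefore meet. By local finiteness, each $j$ has finitely many successors. By induction on their number, we may fix $x_0\in\mathcal M_j$ and assume that all points of $\mathcal M_i$ are regular for every $i\succ j$.

Choose $r>0$ so small that $V=\overline{\mathbb B}(x_0,r)$ meets only $\mathcal M_j$ and its successors, and that $V\cap\mathcal M_j$ is compact. Let $M\ge1$ bound $|f|$ and $\ell$ on $V\times\mathcal A$.

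**Step 1: excursions.** Let $y:[0,t]\to V$ be an arc that avoids $\mathcal M_j$ on $(0,t)$. By induction, $\varphi$ increases along $y|_{[s,s']}$ for $0<s<s'<t$. This extends to $s'=t$, by (5) if $y(t)\in\mathcal M_j$ and by regularity of $y(t)$ otherwise. It then extends to $s=0$ by lower semicontinuity. So $\varphi$ increases along $y$.

If $\mathcal A_j(x_0)=\emptyset$, Lemma 4.1 shows that short arcs near $x_0$ meet $\mathcal M_j$ at most once, and so $x_0$ is regular. Otherwise $(H_3^*)$ applies, and we take $r$ smaller than the radius it provides.

**Step 2: alternative (a).** Let $y$ be an arc on $[0,b]$ with $b\le T$, $Mb\le r/4$ and $|y(0)-x_0|\le r/4$. We may assume $\Phi(y)<\infty$. Fix $\varepsilon\in(0,1)$. Let $\Theta$ be the set of $t\in[0,b]$ for which some arc $\eta$ on $[0,t]$ satisfies

$$|\eta(0)-y(0)|\le\varepsilon(b-t),\qquad\Phi(\eta)\le\Phi(y)+\varepsilon(b-t).\tag{7}$$

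All such arcs stay within distance $3r/4$ of $x_0$, and $b\in\Theta$.

The infimum $t$ of $\Theta$ belongs to $\Theta$. Indeed, take $t_k\downarrow t$ in $\Theta$, with arcs $\eta_k$, and apply Proposition 3.1(2) to their restrictions to $[0,t]$. The limit $\eta$ satisfies $\eta_k(t_k)\to\eta(t)$, so (7) follows from the lower semicontinuity of $\varphi$.

Suppose that $t>0$, and put $x=\eta(t)\in\operatorname{dom}\varphi$. If $\eta$ avoids $\mathcal M_j$ on some interval $(t-h,t)$, Step 1 gives $\Phi(\eta|_{[0,t-h]})\le\Phi(\eta)$. Then $t-h\in\Theta$, which is impossible.

Hence there are $h_k\downarrow0$ with $\eta(t-h_k)\in\mathcal M_j$, and so $x\in\mathcal M_j$. By Lemma 4.1, we may assume that the means of $(f,\ell)$ along $\eta$ over $[t-h_k,t]$ converge to some $(w,l)\in G_j(x)$. Let $\xi(h)$ be given by (6). Then

$$|\xi(h_k)-\eta(t-h_k)|=o(h_k).$$

Apply (a) to $\eta|_{[0,t-h_k]}$ and $\xi(h_k)$. We obtain arcs $\tilde\eta_k$ on $[0,t-h_k]$, ending at $\xi(h_k)$, with $|\tilde\eta_k(0)-\eta(0)|=o(h_k)$ and

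$$
\begin{aligned}
\Phi(\tilde\eta_k)&\le J(\eta|_{[0,t-h_k]})+e^{-\lambda(t-h_k)}\big(e^{-\lambda h_k}\varphi(x)+h_kl\big)+o(h_k)\\
&=\Phi(\eta)+o(h_k).
\end{aligned}
$$

The equality uses the definition of $l$. For large $k$ both errors are at most $\varepsilon h_k$, so $t-h_k\in\Theta$. This is again impossible.

Therefore $0\in\Theta$. This means that there is a point $x_\varepsilon$ with $|x_\varepsilon-y(0)|\le\varepsilon b$ and $\varphi(x_\varepsilon)\le\Phi(y)+\varepsilon b$. Letting $\varepsilon\to0$ gives $\varphi(y(0))\le\Phi(y)$.

**Step 3: alternative (b).** First consider only arcs contained in $\mathcal M_j$. They solve the Lipschitz inclusion $(\dot y,l)\in G_j(y)$. Filippov's existence theorem [2], applied backward in a chart, gives property (a) within this family. The family is also closed under uniform limits in $V$. Step 2, restricted to it, shows that $\varphi$ increases along short arcs in $\mathcal M_j$ near $x_0$.

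We finish with the replacement argument of [14]; see also [4]. Let $y$ be a sufficiently short arc starting sufficiently near $x_0$. By Step 1 we may assume that both its ends lie in $\mathcal M_j$. Let $I_1,I_2,\dots$ be the components of $\{s:y(s)\notin\mathcal M_j\}$. Fix $n$. For every $k>n$, replace $y|_{I_k}$ by an arc in $\mathcal M_j$ with the same ends and duration $s_k\le C|I_k|$. Each remaining time $s$ keeps its state and control, and is moved to

$$\tau(s)=s+\sum_{k>n,\ I_k\subseteq[0,s]}(s_k-|I_k|).$$

The map $\tau$ is nondecreasing and preserves Lebesgue measure. The inserted pieces fill the gaps of its range, and each has the same increment as the piece it replaces. So the new curve $y_n$ satisfies the integral form of (1) and has the same ends as $y$.

The arc $y_n$ is a finite concatenation of excursions and arcs in $\mathcal M_j$, so $\varphi(y(0))\le\Phi(y_n)$. Both $|\tau(s)-s|$ and the total duration of the removed and inserted pieces are at most $(1+C)\sum_{k>n}|I_k|$. Hence $\Phi(y_n)\to\Phi(y)$, and $x_0$ is regular. ∎

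## 6 Verification of the hypotheses.

### 6.1 Local criteria.

We say that the *dilation condition* holds at $x_0\in\mathcal M_j$ if there are $c,\varepsilon_0\in(0,1)$ and $C^2$ coordinates $x=(p,n)$ centered at $x_0$, with $\mathcal M_j=\{n=0\}$, that have the following property. Whenever $x=(p,n)\in\mathcal K$, $|x|\le\varepsilon_0$, $0<\varepsilon\le\varepsilon_0$ and $|e|\le c\varepsilon$, the point $\tilde x=(p+e,(1-\varepsilon)n)$ lies in $\mathcal K$, and

$$(1-\varepsilon)\big[f^\perp(x,u)-f^\perp(\tilde x,u)\big]\in\varepsilon f^\perp(\tilde x,\mathcal A)\qquad\forall u\in\mathcal A.\tag{8}$$

Here $w^\parallel$ and $w^\perp$ denote the $p$- and $n$-components of a vector $w$. The idea is that shrinking an excursion frees a fraction $\varepsilon$ of the control, which then compensates for a shift along the stratum.

**Proposition 6.1.** *Let $x_0\in\mathcal M_j$. Alternative (a) holds at $x_0$ in each of the following cases.*

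1. *The stratum has dimension zero, or it satisfies (ii).*
2. *There are $u^*\in\mathcal A$ and $\rho>0$ such that, with $w=-f(x_0,u^*)$,*
$$x+s\,\mathbb B(w,\rho)\subseteq\mathcal K\qquad\forall x\in\mathcal K\cap\mathbb B(x_0,\rho),\ \forall s\in(0,\rho).\tag{9}$$
*This is the outward pointing condition at $x_0$. It always holds at interior points.*
3. *The dilation condition holds at $x_0$.*

*Alternative (b) holds at $x_0$ in the following case.*

4. *The stratum is a curve, $G_j$ is Lipschitz with nonempty values near $x_0$, and $0\notin f(x_0,\mathcal A)$.*

*Proof.* In cases 1–3, take $r$ and $T$ small, let $y$ and $\xi$ be as in (a), and put $\delta=|\xi-y(t)|$. We may assume $\delta>0$, which disposes of dimension zero.

In cases 1 and 2 it suffices to construct a suitable arc $\hat y$ of duration $t+s$, with $s=O(\delta)$. Deleting its first $s$ units of time moves the initial point by $O(\delta)$ and multiplies the cost by at most $e^{\lambda s}$.

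*Case 1.* Follow $y$, and then go from $y(t)$ to $\xi$ inside $\mathcal M_j$ at speed $r_j/2$.

*Case 2.* This is the usual time delay construction; compare [5, 10, 17]. Put $s=4\delta/\rho$. Starting from $\hat y(t+s)=\xi$, solve backward with the control $u^*$ on $[t,t+s]$, and then with the control of $y$ on $[0,t]$.

If $r$ is small, the backward velocity on $[t,t+s]$ stays within $\rho/4$ of $w$. By (9), this piece lies in $\operatorname{int}\mathcal K$, except possibly for $\xi$. Moreover $|\hat y(t)-y(t)-sw|\le s\rho/2$. If $T$ is small, Gronwall's lemma gives $\hat y-y\in s\,\mathbb B(w,\rho)$ on $[0,t]$. So this piece also lies in $\operatorname{int}\mathcal K$. The initial points and the costs of $\hat y$ and $y$ differ by $O(s)$.

*Case 3.* Property (a) and the convexity of $G$ are preserved by the change of coordinates. Write $y=(p,n)$, let $u$ be its control, and put $\varepsilon=2\delta/c$. We look for $\tilde y=(p+e,(1-\varepsilon)n)$.

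For $|e|\le c\varepsilon$, let $\tilde x=(p(s)+e,(1-\varepsilon)n(s))$. Let $\Gamma(s,e)$ be the set of $(w,l)\in G(\tilde x)$ such that

$$w^\perp=(1-\varepsilon)f^\perp(y(s),u(s)),\qquad|(w,l)-(f,\ell)(y(s),u(s))|\le K\varepsilon.$$

Let $\bar u$ realize (8) for $x=y(s)$ and $u=u(s)$. By $(H_0)$, the set $\Gamma(s,e)$ contains

$$(1-\varepsilon)(f,\ell)(\tilde x,u(s))+\varepsilon(f,\ell)(\tilde x,\bar u),$$

provided $K$ is large enough in terms of the local bounds and Lipschitz constants of $f$ and $\ell$. Thus $\Gamma$ is bounded and has nonempty convex compact values. It has closed graph as a function of $(y(s),u(s),e)$, so it is measurable in $s$ and upper semicontinuous in $e$.

Inclusions with these properties have solutions [9, §5]. We solve backward

$$\dot e=w^\parallel-\dot p,\qquad(w,l)\in\Gamma(s,e),\qquad e(t)=\xi^\parallel-p(t).$$

Since $|e(t)|=c\varepsilon/2$ and $|\dot e|\le K\varepsilon$, the solution exists on all of $[0,t]$ if $T<c/(2K)$. Then $\tilde y$ lies in $\mathcal K$, ends at $\xi$, and satisfies $(\dot{\tilde y},l)\in G(\tilde y)$. By Proposition 3.1(1) it is an arc, with

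$$|\tilde y(0)-y(0)|\le(c+\varepsilon_0)\varepsilon,\qquad J(\tilde y)\le J(y)+KT\varepsilon.$$

This proves (a).

*Case 4.* The tangent velocities at $x_0$ form a compact interval not containing zero. Orient the curve so that all tangent velocities near $x_0$ are at least some $\beta>0$. By Lemma 4.1, a short arc near $x_0$ with both ends on the curve finishes ahead of its initial point. If its duration is $t$, the distance between its ends along the curve is $O(t)$. A tangential arc covers this distance in time $O(t/\beta)$. ∎

**Remark 6.1.** The dilation condition also applies to nonlinear mechanical systems. Suppose that, locally, $\mathcal K=\{n\in\mathcal C\}$ for a closed cone $\mathcal C$, and that $f^\perp(x,u)=g(n)+\theta(x,u)$. Suppose also that $g$ is positively homogeneous, that $\theta$ is $L$-Lipschitz in $x$ with values in a subspace $E$, and that $\theta(x,\mathcal A)\supseteq E\cap\mathbb B(0,\rho)$. The left side of (8) is then $\varepsilon g((1-\varepsilon)n)$ plus a vector in $E$ of norm at most $L(c+\varepsilon_0)\varepsilon$. So (8) holds for small $c$ and $\varepsilon_0$.

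For example, take $\ddot q=a(q,\dot q,u)$ with the constraint $\gamma(q)\in\mathcal C'$, where $\gamma$ is a smooth submersion and $\mathcal C'$ is a closed cone. Put $n=(\gamma(q),\gamma'(q)\dot q)$. The condition holds at the points of the stratum $\{n=0\}$ near which the available second time derivatives of $\gamma(q)$ cover a fixed ball around zero. No controllability along the stratum is required.

### 6.2 Proof of Theorem 2.2.

**Case 1.** Take the arrangement of all hyperplanes that define the pieces of $\mathcal K$ and of $g$. Its relatively open cells contained in $\mathcal K$ form a stratification, and $g$ is affine on the closure of each cell.

We refine it successively for $d=N,N-1,\dots,1$. For each current cell $\sigma$ of dimension $d$, the set

$$D_\sigma=\{x\in\overline\sigma:(g(x)+B\mathcal A)\cap\mathcal T_\sigma\ne\emptyset\}$$

is a polyhedron, being the projection of one. Form the arrangement of the hyperplanes defining these sets. Intersect every current cell of dimension at most $d$ with the cells of this arrangement, and leave the cells of higher dimension unchanged.

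Two relatively open convex sets that meet satisfy $\overline{\sigma\cap\sigma'}=\overline\sigma\cap\overline{\sigma'}$. Hence the closure of every cell is still a union of cells. Each $d$-dimensional piece of $\sigma$ has the same tangent space as $\sigma$, and is either contained in $D_\sigma$ or disjoint from it. We end with a finite stratification in which each $\mathcal A_j$ is either everywhere empty or nowhere empty.

Suppose that $\mathcal A_j$ is nowhere empty, and take orthogonal affine coordinates $(p,n)$ at $x_0\in\mathcal M_j$. With $x$, $e$ and $\tilde x$ as in the dilation condition,

$$\tilde x=(1-\varepsilon)x+\varepsilon z,\qquad z=(p+e/\varepsilon,0).$$

If $c$ and $\varepsilon_0$ are small, then $z\in\mathcal M_j$, and the closure of the cell containing $x$ contains $\mathcal M_j$. Therefore $\tilde x\in\mathcal K$ and $g(\tilde x)=(1-\varepsilon)g(x)+\varepsilon g(z)$. For $\bar u\in\mathcal A_j(z)$ we obtain

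$$(1-\varepsilon)f(\tilde x,u)+\varepsilon f(\tilde x,\bar u)=(1-\varepsilon)f(x,u)+\varepsilon f(z,\bar u).$$

Since $f^\perp(z,\bar u)=0$, this gives (8), and so $(H_3^*)$ holds.

If $x\in\mathcal M_j$ and $u\in\mathcal A_j(x)$, the same identity shows that $(1-\varepsilon)u+\varepsilon\bar u\in\mathcal A_j(\tilde x)$. Taking $\varepsilon=|\tilde x-x|/c$ shows that $\mathcal A_j$ is locally Lipschitz, so $(H_2^*)$ holds.

**Case 2.** We use standard facts about semialgebraic sets [18] and a theorem of Daniilidis and Pang [8]. The latter implies that a locally bounded semialgebraic multifunction with closed values is locally Lipschitz outside a semialgebraic subset of its domain of lower dimension.

Take $\operatorname{int}\mathcal K$ as a stratum, and let $X_{N-1}$ be the boundary of $\mathcal K$. Given a closed semialgebraic set $X_d$ of dimension at most $d$, choose a closed semialgebraic subset $X_{d-1}$ of dimension less than $d$ such that $X_d\setminus X_{d-1}$ is a $C^2$ manifold of dimension $d$, possibly empty, on which the following hold:

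- the tangential part of $G$ is locally empty or locally Lipschitz;
- membership in the closure of each earlier stratum is locally constant;
- the validity of the outward pointing condition is locally constant;
- if $N=3$ and $d=1$, there is no point with $0\in f(x,\mathcal A)$.

The components of this manifold are the strata of dimension $d$. The resulting stratification satisfies $(H_1)$ and $(H_2^*)$. Proposition 6.1 gives $(H_3^*)$ on the interior, on the strata of dimension zero, and on the curves when $N=3$.

It remains to consider a point $x_0$ of a stratum $\mathcal M_j$ of dimension $N-1$. Near $x_0$, the set $\mathcal K$ is either $\mathcal M_j$ itself or one closed side $\{n\ge0\}$ of it. In the first case (b) is trivial. In the second case, (a) holds if the outward pointing condition does. If it does not, then $f^\perp\ge0$ on $\mathcal M_j$ near $x_0$. So $\dot n\ge-Ln$ along nearby arcs, for some $L$, and an arc with $n>0$ cannot return to $\mathcal M_j$ there. Every short arc with both ends in $\mathcal M_j$ therefore lies in $\mathcal M_j$, and (b) holds. ∎

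### 6.3 Explicit forms of the junction condition.

The first condition below is the boundary condition of [10]. The second uses the essential velocities of Barnard and Wolenski [4], with time reversed.

**Proposition 6.2.**

1. *Suppose that $\operatorname{int}\mathcal K$ is a stratum and that (9) holds at $x_0$. Let $\varphi$ be l.s.c. and satisfy (4). If $\varphi(x_0)=\liminf_{\operatorname{int}\mathcal K\ni\xi\to x_0}\varphi(\xi)$, then (5) holds for all arcs ending at $x_0$.*
2. *Let $\mathcal K$ be a finite union of closed convex polyhedra, stratified by cells of a finite hyperplane arrangement, and let $f=f(u)$ be independent of $x$. Then $v$ is the unique function in $\mathcal F_0$ satisfying (3) and*
$$\lambda\varphi(x)-\langle\zeta,f(u)\rangle-\ell(x,u)\le0\tag{10}$$
*for all $i$, $x\in\overline{\mathcal M}_i$, $\zeta\in\partial_P\varphi_i(x)$ and $u\in\mathcal A$ with $-f(u)\in\mathcal T^B_{\overline{\mathcal M}_i}(x)$.*

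*Proof.* 1. At interior points, Step 2 of Proposition 5.1 makes no use of (5). So $\varphi$ increases along interior arcs. Let $y$ be a short arc on $[0,t]$ ending at $x_0$. Apply this to the arcs $\hat y$ from Proposition 6.1(2), with interior points $\xi\to x_0$ realizing the lower limit. We get $\varphi(y(0))\le Mt+e^{-\lambda t}\varphi(x_0)$, where $M$ is a local bound for $\ell$. This implies (5).

2\. The maps $\mathcal A_j$ are constant, and the dilation condition holds wherever they are nonempty, since the left side of (8) vanishes. So Theorem 2.1 applies. The function $v$ satisfies (10) by the argument of Proposition 4.1(2), with $\xi(h)=x-hf(u)$. Since (10) contains (4), it remains to show that (10) implies (5).

Let $y$ be an arc with $y(t)=x\in\operatorname{dom}\varphi$. Choose $h_k\downarrow0$ such that all the points $y(t-h_k)$ lie in one stratum $\mathcal M_i$. By convexity, $y(t-h_k)=x-h_kf(u_k)$ for some $u_k\in\mathcal A$. The vector $-f(u_k)$ is tangent to the polyhedron $\overline{\mathcal M}_i$ at $x$, and hence at all its points in a neighborhood of $x$ that does not depend on $k$. Lemma 4.2, with $\psi=\varphi_i$, $W\equiv f(u_k)$ and $\Lambda=\ell(\cdot,u_k)$, gives $\varphi(y(t-h_k))\le e^{-\lambda h_k}\varphi(x)+Mh_k$ for large $k$. This implies (5). ∎

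## 7 Chattering and loss of uniqueness.

We now prove Theorem 2.3.

### 7.1 The problem.

Let $P\subseteq[0,1]$ be the Cantor set obtained by keeping the two outer fifths of each interval at each step. Let $\mu$ be its natural probability measure, which has no atoms and has support $P$. Let $O_1$ and $O_2$ be the unions of the gaps of odd and of even generation.

For $k=1,2$, put $\beta_k=\sqrt{2\operatorname{dist}_P}$ on $O_k$ and $\beta_k=0$ elsewhere. Choose a smooth function $\rho_k\ge0$ on $\mathbb R^2$, bounded together with its derivatives, whose zero set is the closed set

$$\{(z,b): b=0\text{ or }b=\beta_k(z)\}.$$

The state is $x=(z,a_1,b_1,a_2,b_2)$, the control set is $[-1,1]^2$, and

$$\dot z=b_1+b_2,\qquad\dot a_k=\rho_k(z,b_k),\qquad\dot b_k=u_k.$$

Since $\rho_k$ can be scaled, this is an arbitrarily small perturbation of a linear system.

Let $E_1=\{a_2=b_2=0\}$, $E_2=\{a_1=b_1=0\}$ and $\mathcal K=E_1\cup E_2$. The strata are the axis $\mathcal M_0=E_1\cap E_2$ and $\mathcal M_k=E_k\setminus\mathcal M_0$. Then

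$$\mathcal A_0=\{0\},\qquad\mathcal A_1=[-1,1]\times\{0\},\qquad\mathcal A_2=\{0\}\times[-1,1].$$

On the axis $f=(0,0,u_1,0,u_2)$, so (i) holds on every stratum. The control $u=0$ shows that $\mathcal V=\mathcal K$.

Choose smooth functions $\sigma_k\ge0$ with compact support in $O_{3-k}$ and integral $1$. Set

$$\ell(x)=\min\{1,e^{1-z}\}+\sigma_1(z)|b_1|+\sigma_2(z)|b_2|,\qquad\lambda>\max\{1,c_f\}.$$

The standing assumptions hold with $\lambda_\ell=1$.

We claim that $v(0)<1/\lambda$. Let $z(t)$ be the inverse of $z\mapsto\int_0^z(2\operatorname{dist}_P)^{-1/2}$ on $[0,1]$. A gap $I$ is crossed in time $2\sqrt{|I|}$, and these times have a finite sum because $2<\sqrt5$. Put $a_k=0$ and $b_k=\beta_k(z)$. Each $b_k$ consists of tents with slopes $\pm1$, so it is $1$-Lipschitz, and $\dot z=b_1+b_2$. This is an arc from the origin to $z=1$ along which $\ell=1$. Continuing it with $u=(1,0)$ makes $\ell<1$, which proves the claim.

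### 7.2 A second solution.

Suppose that an arc lies on the axis at times $s_0<s_1$. Since each $a_k$ is nondecreasing, it vanishes on $[s_0,s_1]$. Hence $b_k\in\{0,\beta_k(z)\}$ there. It follows that $z$ is nondecreasing on $[s_0,s_1]$, and that the arc lies on the axis at every time in this interval at which $z\in P$.

Define

$$q_y(t)=\mu\big(\{z(s):s\le t,\ y(s)\in\mathcal M_0\}\big),\qquad Q(y)=\lambda\int_0^\infty e^{-\lambda t}q_y(t)\,dt\in[0,1].$$

By the preceding observation, $q_y(t)=\mu([z(s_0),z(s_1)])$, where $s_0$ and $s_1$ are the first and last times in $[0,t]$ spent on the axis. It is zero if there are no such times. With $y^s=y(s+\cdot)$, we also have $q_y(s+t)=q_y(s)+q_{y^s}(t)$, because $\mu$ has no atoms. Therefore

$$e^{-\lambda s}Q(y^s)\le Q(y)\le q_y(s)+e^{-\lambda s}Q(y^s).\tag{11}$$

**Lemma 7.1.** *The functional $Q$ is l.s.c. under locally uniform convergence of arcs.*

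*Proof.* Let $y_n\to y$, fix $t$, and let $0<2\varepsilon<q_y(t)$. With $s_0,s_1$ as above, choose $p<p'$ such that $(z(s_0),p)$ and $(p',z(s_1))$ both have $\mu$-measure $\varepsilon$.

The first of these intervals contains gaps of both parities. While $y$ crosses a gap of $O_k$, there is a time at which $b_k>0$. So, for large $n$, the arc $y_n$ lies in $\mathcal M_1$ at one such time and in $\mathcal M_2$ at another. Between these times it meets the axis, at a point with $z<p$. In the same way it meets the axis later, before time $t$, at a point with $z>p'$. Hence

$$q_{y_n}(t)\ge\mu([p,p'])=q_y(t)-2\varepsilon.$$

Fatou's lemma completes the proof. ∎

Define

$$\varphi(x)=\inf\{J(y)+Q(y): y\text{ is an arc on }[0,\infty),\ y(0)=x\}.$$

By Proposition 3.1(2) and Lemma 7.1, the infimum is attained and $\varphi$ is l.s.c. Since $v\le\varphi\le v+1$, we have $\varphi\in\mathcal F_0$.

The first inequality in (11), applied to a minimizer, shows that $\varphi$ is weakly decreasing. So (3) holds. The second inequality gives

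$$\varphi(y(0))\le J(y)+q_y(t)+e^{-\lambda t}\varphi(y(t))$$

for every arc on $[0,t]$. The term $q_y(t)$ vanishes if the arc stays in one stratum, because arcs in the axis are constant. It also vanishes if the arc meets the axis only at time $t$. The first fact gives (4), by Proposition 4.1(2). The second gives (5), since $\mathcal M_1$ and $\mathcal M_2$ are relatively open and so cannot be met for a first time at $t>0$. Thus $\varphi\in\mathcal F$ is a solution. So is $v$, by Propositions 3.1 and 4.1(2).

It remains to show that $\varphi(0)>v(0)$. Let $y$ attain $\varphi(0)$. If $Q(y)>0$, then $\varphi(0)>J(y)\ge v(0)$.

If $Q(y)=0$, then $y$ meets the axis only at $z=0$, because $\mu([0,z])>0$ for $z>0$. If $z$ never reaches $1$, then $J(y)\ge1/\lambda$. Otherwise, let $t_1$ be the first time at which $z=1$, and let $t_0$ be the last earlier time at which $z=0$. On $(t_0,t_1]$ the arc stays in a single stratum $\mathcal M_k$, where $\dot z=b_k$. Hence $\int_{t_0}^{t_1}\sigma_k(z)|b_k|\,ds\ge1$, and

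$$J(y)\ge\frac{1-e^{-\lambda t_1}}{\lambda}+e^{-\lambda t_1}\ge\frac1\lambda.$$

In both cases $\varphi(0)\ge1/\lambda>v(0)$. This proves Theorem 2.3. ∎
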